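# How often must reinforcement learning be slow? Exceptional rewards in continuous state-action spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan and Wainwright showed that stable Markov decision processes (MDPs) admit a value gap of order $1/n$ off-line and regret of order $\log T$ on-line, and argued that stability is common in continuous control. We determine how far smoothness can replace their stability conditions. Consider horizon $H$, states of dimension $p$, and $d$ features of class $C^k$. We construct a family of well-conditioned linear MDPs such that every procedure, in almost every member of the family, misses the rate $n^{-\beta}$ on a set of rewards of Hausdorff dimension at least
$$dH-1+\min\Big\{2\beta-1,\ \frac{p+1}{k-1}\Big\},\qquad \beta\in(1/2,1].$$
We then prove that fitted $Q$-iteration never fails on a set of larger dimension. The same formula governs on-line regret. In particular, smoothness reduces the dimension of the slow set precisely when $k>p+2$, whatever the dimension of the action space.

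## 1 Introduction

In many sequential decision problems, from dosing a drug to steering a vehicle, the actions vary continuously and data are expensive. The cost of reinforcement learning (RL) in such problems depends on how quickly the value of the learned policy approaches the optimum. Worst-case theory gives a value gap of order $1/\sqrt n$ from $n$ off-line samples, and regret of order $\sqrt T$ over $T$ on-line episodes.

Duan and Wainwright [6] identified two stability conditions under which the value gap of a greedy policy is quadratic in its Bellman residuals. With linear function approximation, the two rates then improve to $1/n$ and $\log T$. Their conditions refer to the unknown optimal policy, so they are hard to check in advance. The case for them is that a smooth system responds proportionally to small changes in the control.

The strongest improvement of these results would assume only that the system is smooth. This paper determines to what extent that is possible. We fix the dynamics, let the reward range over the span of the features, and measure the set of rewards at which learning is slow. This set turns out to be Lebesgue-null, so we measure it by Hausdorff dimension. We compute the smallest dimension that any procedure can guarantee.

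### 1.1 A simple illustrative example: Choosing a throttle

A controller observes a state $s$, uniform on $[0,1]^p$, and sets a throttle $a\in[0,1]$. It earns $ya-c(s,a)$. The cost $c$ is known and convex in $a$, whereas the benefit $y$ depends on the dynamics and must be estimated. Write $g=\partial_ac$ for the marginal cost. Acting on the estimate $y+r$ in place of $y$ loses
$$\int_{[0,1]^{p+1}}(g-y)\,\mathbf 1\{y<g<y+r\}\;ds\,da .$$

If $g(s,a)=a$, the loss is at most $r^2/2$, and an error $r\asymp n^{-1/2}$ gives the rate $1/n$. If $g(s,a)=(a-\frac12)^3$, the loss at $y=0$ is $r^{4/3}/4$, and the rate drops to $n^{-2/3}$.

The second cost has one bad value of $y$, which a procedure could treat separately. However, a smooth cost can have a Cantor set of bad values, and we show that no procedure can then treat them all. The question is how large this set can be.

### 1.2 Contributions of this paper

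**A lower bound for all procedures:** Theorem 1 constructs smooth linear MDPs in which the slow rewards have at least the dimension stated in the abstract. The procedure may know the reward, and everything about the dynamics except one scalar. The failure occurs in an MDP that is fixed as the sample size grows, and it occurs both off-line and on-line.

**A matching upper bound:** Theorem 2 shows that no smooth Bellman-complete environment is worse. Its main ingredient is a criterion for the quadratic bound that tolerates tied and degenerate optimal actions. The criterion holds on open sets of rewards where the curvature parameter of [6] is infinite.

**A threshold for smoothness:** If $k\le p+2$, the rates $1/n$ and $\log T$ can be unattainable on a set of full dimension. If $k>p+2$, the exact worst-case codimension of this set is $1-\frac{p+1}{k-1}$. Fitted $Q$-iteration (FQI) attains these values without pessimism or optimism.

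### 1.3 Related work

**Fast rates in reinforcement learning:** For finite action spaces, fast rates follow from gap or margin conditions [7, 9]. Hu, Kallus and Uehara [9] verify a margin condition under density or derivative assumptions, and suggest that the resulting $1/n$ rate should be generic. For continuous actions, Wang, Blanchet and Glynn [14] obtain minimax rates in terms of exponents for growth, margin mass and regularity of the estimation error. Yang and Yuan [16] develop a local minimax theory for linear stochastic optimization based on the remainder of a support function. Like [6], these works take the local geometry of an instance as given. We ask how many rewards in a single system can have bad geometry, and whether any procedure can escape it.

**Generic properties of optimization problems:** Alexandrov's theorem [1] implies quadratic growth for almost every linear objective over a compact convex set; see [4]. Sard's theorem has long been used to establish generic second-order conditions [13]. Buczolich and Seuret [5] bound the dimension of the set where a convex function has a given Hölder exponent, and show that typical convex functions attain the bound. Part (a) of Theorem 2 is essentially their upper bound applied to the optimal return, and we claim no novelty for the convex analysis behind it.

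Our cost function is built in the manner of Whitney's example [15]. It must in addition be convex in the action, and one derivative smoother than its marginal cost in all variables. The passage from pairs of MDPs to a fixed MDP adapts Le Cam's principle that superefficiency is confined to null sets [11]. To our knowledge, Theorem 1, Theorem 2(b) and the resulting formula are new.

## 2 Limits on fast rates for value-based reinforcement learning

Section 2.1 introduces the model. Section 2.2 states the lower and upper bounds, and Section 2.3 explains the two exponents that appear in them.

### 2.1 Markov decision processes and slow rewards

#### 2.1.1 Basic set-up

An *environment* with horizon $H\ge2$ consists of a measurable state space $\mathcal S$, a compact metric action space $\mathcal A$, an initial distribution, transition kernels $\mathcal P_1,\dots,\mathcal P_{H-1}$, and a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. The features are measurable in $s$, continuous in $a$, satisfy $\|\phi\|\le1$, and span $\mathbb R^d$. Norms are Euclidean, and $\mathbb B(x,r)$ is a closed ball. We write $\dim$ for Hausdorff dimension and $\mathcal H^t$ for Hausdorff measure.

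Set $D:=dH$. A *reward* is a vector $\theta=(\theta_1,\dots,\theta_H)\in\mathbb R^D$, which pays $\langle\phi(s,a),\theta_h\rangle$ at stage $h$. A Markov policy $\pi$ has mean features $x^\pi:=(\mathbb E_\pi[\phi(S_h,A_h)])_{h=1}^H$. The optimal return and the value gap are
$$J^\star(\theta):=\sup_\pi\,\langle\theta,x^\pi\rangle,\qquad \mathrm{Gap}_\theta(\pi):=J^\star(\theta)-\langle\theta,x^\pi\rangle .$$
The function $J^\star$ is convex and $\sqrt H$-Lipschitz.

For integers $p,m\ge1$ and $k\ge2$, we call an environment *$(p,m,k)$-smooth* if $\mathcal S=[0,1]^p$, $\mathcal A=[0,1]^m$, and the following hold.

- **(Smooth1)** The map $\phi$ is $C^k$ on a neighborhood of $\mathcal S\times\mathcal A$. For each $s\in\mathcal S$, the map $a\mapsto\phi(s,a)$ is injective on $\mathcal A$, with Jacobian of rank $m$.
- **(Smooth2)** The initial distribution and the transition kernels have uniformly bounded Lebesgue densities.

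Neither condition refers to a reward or to an optimal policy. The second half of (Smooth1) holds whenever the coordinates of $a$ lie in the span of the features.

#### 2.1.2 Value functions and Bellman residuals

For $w\in\mathbb R^d$, let $f_w:=\langle\phi,w\rangle$ and $V_w(s):=\max_af_w(s,a)$. All environments in this paper are *Bellman complete*: there are maps $b_h:\mathbb R^d\to\mathbb R^d$ such that
$$\int V_w(s')\,\mathcal P_h(ds'\mid s,a)=\langle\phi(s,a),b_h(w)\rangle .\tag{1}$$
This is implied by the completeness condition of [6], and it holds in every linear MDP [10]. Each $b_h$ is nonexpansive in the norm $w\mapsto\sup|f_w|$, and hence is Lipschitz. We set $b_H:=0$.

The optimal $Q$-functions are $f_h^\star=f_{w_h^\star}$, where $w_h^\star=\theta_h+b_h(w^\star_{h+1})$. Write $W(\theta):=(w_1^\star,\dots,w_H^\star)$. The map $W$ is a bi-Lipschitz bijection of $\mathbb R^D$, with inverse given by $\theta_h=w_h-b_h(w_{h+1})$.

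An estimate $\widehat w\in\mathbb R^D$ has Bellman residuals with coefficients $e_h:=\widehat w_h-\theta_h-b_h(\widehat w_{h+1})$. Equivalently, $\widehat w=W(\theta+e)$. Thus a greedy policy for $\widehat w$ is optimal for the reward $\theta+e$. We define
$$\omega_\theta(r):=\sup\big\{\mathrm{Gap}_\theta(\pi)\ :\ \pi\text{ is greedy for }W(\theta+e)\text{ for some }\|e\|\le r\big\}.$$
The linear bound $\omega_\theta(r)\le2\sqrt H\,r$ always holds. The quadratic bound of [6] corresponds to $\omega_\theta(r)=O(r^2)$.

#### 2.1.3 Procedures and their slow rewards

As in [6], the features and the reward are known, and the transitions are not. Procedures may be randomized, and are jointly measurable in the reward, the data and the random seed.

An *off-line procedure* receives, for each $h<H$, a sample of $n$ i.i.d. state-action pairs from a fixed distribution $\rho_h$, each with a successor state. The samples for different stages are independent. The procedure returns a policy $\widehat\pi_n$, and we set $R_n:=\mathbb E[\mathrm{Gap}_\theta(\widehat\pi_n)]$.

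An *on-line procedure* runs in episode $t$ a policy $\widehat\pi^{(t)}$ chosen from the earlier trajectories. We set $\mathrm{Regret}(T):=\sum_{t\le T}\mathbb E[\mathrm{Gap}_\theta(\widehat\pi^{(t)})]$ and $R_n:=\mathrm{Regret}(n)/n$.

Given an environment, a procedure and an exponent $\beta\in(1/2,1]$, the set of *slow rewards* is
$$\mathcal E_\beta:=\begin{cases}\{\theta: R_n\text{ is not }O(n^{-\beta})\}&\text{off-line},\\[2pt] \{\theta:\mathrm{Regret}(T)\text{ is not }O(\sum_{t\le T}t^{-\beta})\}&\text{on-line}.\end{cases}$$
The implied constants may depend on the environment and on $\theta$. In particular, $\mathcal E_1$ is the set where the rate $1/n$, or $\log T$, fails.

We also use the following coverage condition, an analogue of covariate diversity in contextual bandits [3]:
$$\mathbb E_\pi\big[\phi(S_h,A_h)\phi(S_h,A_h)^\top\big]\succeq\lambda I\quad\text{for all stages }h\text{ and all policies }\pi .\tag{Cov}$$

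### 2.2 The dimension of the slow set

Our main result is a lower bound for arbitrary procedures.

**Theorem 1.** *Fix integers $p,m\ge1$, $k,H\ge2$ and $d\ge m+2$. There is a family $\{\mathcal M_\mu:|\mu|<1/2\}$ of $(p,m,k)$-smooth linear MDPs, sharing one feature map and satisfying (Cov) with $\lambda=1/(162d)$, with the following property. For every off-line or on-line procedure and Lebesgue-almost every $\mu$, the slow rewards in $\mathcal M_\mu$ satisfy*
$$\dim\mathcal E_\beta\ \ge\ dH-1+\min\Big\{2\beta-1,\ \frac{p+1}{k-1}\Big\}\qquad\text{for all }\beta\in(1/2,1].\tag{2}$$

See Section 4.1 for the proof.

The transition densities in this family lie between $1/2$ and $3/2$ and are affine in the action. Small changes of the action therefore have proportionally small effects, and every policy yields well-conditioned data. The qualifier "almost every" is necessary, since a procedure can be tailored to one value of $\mu$.

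The next result shows that the construction is the worst possible. It is deterministic, and so applies to any value-based method that uses the features $\phi$. Define
$$\mathcal U_\beta:=\Big\{\theta\in\mathbb R^D:\ \limsup_{r\to0}\ \omega_\theta(r)/r^{2\beta}=\infty\Big\},$$
and note that $\mathcal U_\beta\subseteq\mathcal U_1$.

**Theorem 2.**

*(a) In every environment, $\mathcal H^{dH-2+2\beta}(\mathcal U_\beta)=0$ for all $\beta\in(1/2,1]$.*

*(b) In every $(p,m,k)$-smooth environment, $\dim\mathcal U_1\le dH-1+\frac{p+1}{k-1}$.*

See Section 4.2 for the proof.

By part (a), the quadratic bound holds for almost every reward. By part (b), it holds outside a set of dimension at most $dH-1$ in any smooth environment with $C^\infty$ features.

### 2.3 Intuition for the two exponents

The remarks in this section are informal and are not used in the proofs.

#### 2.3.1 Limited mass and limited smoothness

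Return to the throttle. For the loss at $y$ to be of order $r^{2\beta}$, the marginal cost must lie within $r$ of $y$ on a set of volume $r^{2\beta-1}$. The total volume is one, so about $r^{-(2\beta-1)}$ separated values of $y$ can have this property. This gives the first exponent.

For the second, divide the $(p+1)$-dimensional cube into cells of side $\delta$. A marginal cost of class $C^{k-1}$ can be flat on a part of each cell, at levels spaced about $r=\delta^{k-1}$ apart. This yields $r^{-(p+1)/(k-1)}$ bad values.

Integrating $g$ over $a$ gains no smoothness in $s$, so the resulting cost need not be $C^k$. We repair this by making the state-dependent part of $g$ oscillate in $a$ with mean zero at every scale. A state-independent staircase then restores convexity.

#### 2.3.2 Why statewise curvature is not enough

Suppose that $s$ is uniform on $[0,1]$ and $f^\star(s,a)=w_1+(w_2+w_3s)a$, where $s_0=-w_2/w_3\in(0,1)$. A change of order $|s-s_0|$ in $w_2$ flips the greedy action at $s$. The curvature parameter $C_h(s)$ of [6] is then at least of order $1/|s-s_0|$. Its $L^2$-norm, which enters their Proposition 1, is infinite on this open set of weights. Yet the quadratic bound holds, because few states are near the tie.

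Our proof of Theorem 2(b) therefore does not try to exclude ties or flat maxima. It shows that a large change in the greedy action forces curvature of the value function *in the state variable*. That function is semiconvex, so its total curvature is finite.

## 3 Consequences for fitted $Q$-iteration

We now convert Theorem 2 into statistical guarantees that match Theorem 1.

### 3.1 Consequences for off-line RL

Let $\phi_{h,i}$ and $s'_{h,i}$ be the feature vector and successor state of the $i$-th observation at stage $h$, and let $\widehat\Sigma_h:=\frac1n\sum_i\phi_{h,i}\phi_{h,i}^\top$. Unregularized FQI sets $\widehat w_H=\theta_H$ and
$$\widehat w_h=\theta_h+\widehat\Sigma_h^{\dagger}\,\frac1n\sum_{i=1}^n\phi_{h,i}\,V_{\widehat w_{h+1}}(s'_{h,i}),\qquad h=H-1,\dots,1,$$
where $\dagger$ denotes the pseudo-inverse. It returns a greedy policy for $\widehat w$.

**Corollary 1.** *If every $\rho_h$ has a nonsingular feature covariance $\mathbb E_{\rho_h}[\phi\phi^\top]$, then FQI satisfies $\mathcal E_\beta\subseteq\mathcal U_\beta$ for all $\beta\in(1/2,1]$.*

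See Appendix C.1 for the proof.

**Optimality:** By Theorem 2 and Corollary 1, FQI satisfies the reverse of inequality (2) in every $(p,m,k)$-smooth environment. For $d\ge m+2$, the right-hand side of (2) is therefore the exact minimax dimension of the slow set. FQI attains it for all $\beta$ at once, without knowing $k$.

**When does smoothness help?** Take a two-dimensional state, such as position and velocity. With $C^4$ features, the $1/n$ rate can be unattainable on a set of full dimension. With $C^7$ features, the worst-case codimension is $1/2$. The same codimension already applies to the rate $n^{-3/4}$.

### 3.2 Consequences for on-line RL

Consider the following version of the doubling scheme of [6]. Epoch $j=0,1,\dots$ runs one policy for $(H-1)2^j$ episodes, starting with an arbitrary policy. The episodes are split into $H-1$ equal groups, and group $h$ supplies the data for stage $h$. The output of FQI is the policy for the next epoch.

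**Corollary 2.** *If (Cov) holds for some $\lambda>0$, then this scheme satisfies $\mathcal E_\beta\subseteq\mathcal U_\beta$ for all $\beta\in(1/2,1]$.*

See Appendix C.2 for the proof.

The family in Theorem 1 satisfies (Cov), so the bound (2) is also exact on-line over smooth environments with this property.

## 4 Proofs

We prove the two theorems here. The proofs of four auxiliary lemmas are in Appendices A and B.

### 4.1 Proof of Theorem 1

**High-level outline:** Step 1 places a throttle problem inside a linear MDP. Step 2 shows that no procedure does well at two nearby values of $\mu$. Step 3 turns this into failure at almost every point of a Cantor family, and Step 4 computes the dimension.

Let $c(s,a)$ be differentiable and convex in the scalar $a$, with $c(s,0)=0$, and let $g=\partial_ac$. Since $g$ is nondecreasing in $a$, we have
$$\Psi(y):=\int_{[0,1]^p}\max_{a\in[0,1]}\{ya-c(s,a)\}\,ds=\int_{[0,1]^{p+1}}(y-g)_+ .$$
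Define $\Gamma(y,y'):=\Psi(y)+\Psi(y')-2\Psi(\frac{y+y'}2)$. For $y<y'$, the formula above gives
$$\Gamma(y,y')=\int_{[0,1]^{p+1}}\big(\min\{g-y,\ y'-g\}\big)_+ .\tag{3}$$
Set $\alpha^\star:=\min\{1,\frac{p+1}{k-1}\}$.

**Lemma 1.** *There is such a function $c$, of class $C^k$ near $[0,1]^{p+1}$ and with $|c|\le1$, that has the following property. For all rationals $0<\gamma<\alpha<\alpha^\star$, there are constants $C<\infty$ and $q\in(0,1)$, a probability measure $\nu$ on a compact set $\mathcal C\subset\mathbb R$, and $\nu$-preserving homeomorphisms $\tau_0,\tau_1,\ldots$ of $\mathcal C$, such that:*

*(a) every interval of length $r$ has $\nu$-measure at most $Cr^\gamma$;*

*(b) for all $y\in\mathcal C$ and $j\ge0$, we have $|\tau_jy-y|\le Cq^j$ and $\Gamma(y,\tau_jy)\ge q^{j(1+\alpha)}/C$.*

See Appendix A for the proof.

#### 4.1.1 Step 1: The family of environments

Let $\psi_1(s):=1/2$, and let $\psi_i(s):=\cos(2\pi is_1)/(4\sqrt d)$ for $i=2,\dots,d$. Here $s_1$ is the first coordinate of $s$. With $\epsilon:=1/(16d)$, define
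$$\phi(s,a):=\psi(s)+\epsilon\,\big(0,\ c(s,a_1),\ a_1,\dots,a_m,\ 0,\dots,0\big).$$
The second term has norm at most $1/(16\sqrt d)$. Hence $\|\phi\|\le1$, and (Smooth1) holds.

In $\mathcal M_\mu$, the initial state is uniform, and the first transition is
$$\mathcal P_1(ds'\mid s,a)=\big\{1+\mu\,\phi_3(s,a)\cos(4\pi s_1')\big\}\,ds' .\tag{4}$$
All later transitions are uniform. Since $1=2\phi_1$, every transition density is linear in $\phi(s,a)$. The densities lie in $[1/2,3/2]$, so (Smooth2) holds.

To check (Cov), fix a unit vector $v$. The functions $\psi_i$ are orthogonal in $L^2([0,1]^p)$, with squared norms at least $1/(32d)$. If $S$ is uniform and $A$ follows any policy, the triangle inequality gives
$$\big(\mathbb E\langle v,\phi(S,A)\rangle^2\big)^{1/2}\ge\frac1{\sqrt{32d}}-\frac1{16\sqrt d}\ge\frac1{9\sqrt d}.$$
Every state density is at least $1/2$, so (Cov) holds with $\lambda=1/(162d)$.

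#### 4.1.2 Step 2: A two-point inequality

The optimal value at stage 2 is $V_{\theta_2}$ plus a constant, and does not depend on $\mu$. Define
$$\kappa:=-\theta_{1,2},\qquad z:=\int\cos(4\pi s_1)V_{\theta_2}(s)\,ds\ \ge\ \frac{\theta_{2,2}}{8\sqrt d}-\frac{\|\theta_2\|}{16\sqrt d}.$$
Let $\vartheta\in\mathbb R^{D-1}$ collect all coordinates of $\theta$ except $\theta_{1,3}$. Both $\kappa$ and $z$ are Lipschitz functions of $\vartheta$. By the displayed bound, there is a closed ball $\Theta\subset\mathbb R^{D-1}$ of positive radius on which both are positive. From now on, $\vartheta\in\Theta$.

By equation (4), the function $f_1^\star$ equals $f_{\theta_1}+\mu z\phi_3$ plus a constant. Therefore
$$f_1^\star(s,a)=\epsilon\kappa\{ya_1-c(s,a_1)\}+(\text{terms free of }a_1),\qquad y:=\frac{\theta_{1,3}+\mu z}{\kappa}.\tag{5}$$
The gap of a policy $\pi$ is at least its expected loss at the first stage. By (5), it is thus at least
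$$\epsilon\kappa\big\{\Psi(y)-\mathbb E_\pi[yA-c(S,A)]\big\},$$
where $S$ is the initial state and $A$ is the first coordinate of the initial action. The law of $(S,A)$ does not depend on $\mu$.

Now keep $\theta$ fixed and take two parameters $\mu,\mu'$, with corresponding values $y,y'$. Adding the two bounds shows that, for every policy, the gaps in $\mathcal M_\mu$ and $\mathcal M_{\mu'}$ sum to at least $\epsilon\kappa\,\Gamma(y,y')$.

The two environments differ only in the kernel (4). At each $(s,a)$, the Kullback–Leibler divergence between the two kernels is at most their $\chi^2$-divergence, which is at most $2(\mu-\mu')^2$. By the chain rule, the divergence between the laws of $n$ off-line samples, or of up to $n$ on-line episodes, is at most $2n(\mu-\mu')^2$.

If $n(\mu-\mu')^2\le1/4$, then Pinsker's inequality bounds the total variation distance by $1/2$. Integrating the sum of the two gaps against the minimum of the two laws yields
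$$R_n(\mu,\theta)+R_n(\mu',\theta)\ \ge\ \tfrac12\,\epsilon\kappa\,\Gamma(y,y').\tag{6}$$
In the on-line case, we apply this argument to each of the first $n$ episodes and average.

#### 4.1.3 Step 3: From pairs to almost every point

Fix rationals $0<\gamma<\alpha<\alpha^\star$, and take the objects supplied by Lemma 1. Also fix $\vartheta\in\Theta$. For $(\mu,y)\in\mathbb R\times\mathcal C$, let $\theta(\mu,y,\vartheta)$ be the reward with $\theta_{1,3}=\kappa y-\mu z$, in agreement with (5). Define
$$\Phi_j(\mu,y):=\Big(\mu+\frac\kappa z(\tau_jy-y),\ \tau_jy\Big).$$
This map leaves the reward $\theta(\mu,y,\vartheta)$ unchanged. It preserves the measure $\mathsf m:=\mathrm{Leb}\otimes\nu$, and it converges uniformly to the identity as $j\to\infty$.

Let $n_j:=\lfloor(2Cq^j\kappa/z)^{-2}\rfloor\asymp q^{-2j}$. At this sample size, inequality (6) applies to a point and its image under $\Phi_j$, provided that both have first coordinate in $(-1/2,1/2)$. By Lemma 1(b), there is a constant $c_0>0$ such that, for all large $j$, the two values of $R_{n_j}$ sum to at least $3c_0\,n_j^{-(1+\alpha)/2}$. Neither $c_0$ nor the threshold on $j$ depends on the point.

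For an integer $N$, let
$$G_N:=\big\{(\mu,y):\ |\mu|<\tfrac12,\ \ R_n(\mu,\theta(\mu,y,\vartheta))\le c_0\,n^{-(1+\alpha)/2}\text{ for all }n\ge N\big\}.$$
For large $j$, the sets $G_N$ and $\Phi_j^{-1}(G_N)$ are disjoint. Hence
$$\|\mathbf 1_{G_N}\circ\Phi_j-\mathbf 1_{G_N}\|_{L^1(\mathsf m)}=2\,\mathsf m(G_N).$$

On the other hand, $\|\varphi\circ\Phi_j-\varphi\|_{L^1(\mathsf m)}\to0$ for every continuous, compactly supported $\varphi$. Such functions are dense in $L^1(\mathsf m)$, and composition with $\Phi_j$ is an isometry. The convergence therefore holds for $\varphi=\mathbf 1_{G_N}$ as well, and so $\mathsf m(G_N)=0$.

Taking the union over $N$, we conclude that
$$\limsup_{n\to\infty}\ n^{(1+\alpha)/2}R_n(\mu,\theta(\mu,y,\vartheta))>0\tag{7}$$
for $\mathsf m$-almost every $(\mu,y)$ with $|\mu|<1/2$.

#### 4.1.4 Step 4: Computing the dimension

By Fubini's theorem, for almost every $\mu$, relation (7) holds for $(\nu\otimes\mathrm{Leb})$-almost every $(y,\vartheta)\in\mathcal C\times\Theta$. By Lemma 1(a), this product measure gives mass $O(r^{D-1+\gamma})$ to balls of radius $r$. The mass distribution principle [12] shows that any set of positive measure has dimension at least $D-1+\gamma$. The map $(y,\vartheta)\mapsto\theta(\mu,y,\vartheta)$ is bi-Lipschitz on $\mathcal C\times\Theta$, so the rewards satisfying (7) also have dimension at least $D-1+\gamma$.

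Outside $\mathcal E_\beta$, we have $R_n=O(n^{-\beta}\log n)$ in both settings. Thus every reward satisfying (7) belongs to $\mathcal E_\beta$ whenever $\alpha<2\beta-1$.

There are countably many pairs $(\gamma,\alpha)$, so almost every $\mu$ serves for all of them. Letting $\gamma$ and $\alpha$ increase to $\min\{2\beta-1,\alpha^\star\}$ proves (2). ∎

### 4.2 Proof of Theorem 2

Both parts use one fact about convex functions. The distributional Laplacian $\Delta F$ of a convex function $F$ is a nonnegative, locally finite measure.

**Lemma 2.** *Let $F:\mathbb R^N\to\mathbb R$ be convex, and let $v$ be a subgradient of $F$ at $x$. For $r>0$ and $\|u\|\le r$,*
$$F(x+u)-F(x)-\langle v,u\rangle\le C_N\,r^{2-N}\,\Delta F\big(\mathbb B(x,3r)\big),$$
*where $C_N$ depends only on $N$.*

See Appendix B.1 for the proof.

#### 4.2.1 Proof of part (a)

Let $\pi$ be optimal for $\theta'=\theta+e$, where $\|e\|\le r$. Then $x^\pi$ is a subgradient of $J^\star$ at $\theta'$, and
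$$\mathrm{Gap}_\theta(\pi)=J^\star(\theta)-J^\star(\theta')-\langle x^\pi,\theta-\theta'\rangle .$$
Lemma 2 gives $\omega_\theta(r)\le C_D\,r^{2-D}\Delta J^\star(\mathbb B(\theta,4r))$.

Put $t:=D-2+2\beta$, and fix $M,L>0$. By the last bound, every point of $\mathcal U_\beta\cap\mathbb B(0,L)$ is the center of arbitrarily small balls with $\Delta J^\star(\mathbb B(\theta,r))\ge Mr^t$. The Vitali covering lemma selects disjoint balls of this kind, with radii $r_i$ below any prescribed bound, whose fivefold dilates cover the set. They satisfy
$$\sum_ir_i^t\le\Delta J^\star(\mathbb B(0,L+1))/M .$$
Letting $M\to\infty$, and then $L\to\infty$, gives $\mathcal H^t(\mathcal U_\beta)=0$.

#### 4.2.2 Proof of part (b)

**Step 1: Regular weights.** After multiplying by a cutoff outside $\mathcal S\times\mathcal A$, we may regard $\phi$ as a compactly supported $C^k$ map on $\mathbb R^{p+m}$. For $a\in\mathcal A$, let $I(a):=\{i:0<a_i<1\}$. For $K\subseteq\{1,\dots,m\}$, let $\nabla_K$ denote the gradient in the action coordinates indexed by $K$.

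We call $w\in\mathbb R^d$ *regular* if $f=f_w$ has the following two properties.

- **(Reg1)** Whenever $K\supseteq I(a)$ and $\nabla_Kf(s,a)=0$, the derivative of $\nabla_Kf$ with respect to $(s,a_{I(a)})$ at that point maps onto $\mathbb R^K$.
- **(Reg2)** The quantity
$$\begin{aligned}\mathsf D(s,a,a'):={}&|f(s,a)-f(s,a')|+\|\nabla_sf(s,a)-\nabla_sf(s,a')\|\\&+\|\nabla_{I(a)}f(s,a)\|+\|\nabla_{I(a')}f(s,a')\|\end{aligned}$$
is positive whenever $a\ne a'$.

Here $s$ ranges over $\mathcal S$, and $a,a'$ range over $\mathcal A$. For interior actions, these are the conditions in singularity theory under which $f$ generates an embedded Legendrian submanifold [2]. We need only the next two lemmas.

**Lemma 3.** *The set $Z$ of weights that are not regular has $\dim Z\le d-1+\frac{p+1}{k-1}$.*

**Lemma 4.** *If $w$ is regular, there is a constant $C$ such that $\|a-a'\|\le C\,\mathsf D(s,a,a')$ for all $s\in\mathcal S$ and $a,a'\in\mathcal A$.*

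See Appendices B.2 and B.3 for the proofs.

**Step 2: A quadratic bound for one stage.** Let $w$ be regular, set $f=f_w$, and suppose that $\|\widehat w-w\|\le r$. At a state $s$, let $a$ maximize $f(s,\cdot)$ and let $\widehat a$ maximize $f_{\widehat w}(s,\cdot)$. We bound the loss $\ell:=f(s,a)-f(s,\widehat a)$. Constants in this step depend only on $w$ and $\phi$.

Optimality of $\widehat a$ gives
$$\ell\le\langle\widehat w-w,\ \phi(s,\widehat a)-\phi(s,a)\rangle\le Cr\|\widehat a-a\|.\tag{8}$$
The first-order conditions for the two maximizers give
$$\nabla_{I(a)}f(s,a)=0,\qquad\|\nabla_{I(\widehat a)}f(s,\widehat a)\|\le Cr.\tag{9}$$

It remains to compare the state gradients. Choose $M$ so that $s\mapsto f(s,a')+\frac M2\|s\|^2$ is convex on $\mathbb R^p$ for every $a'\in\mathcal A$. Then $F(s):=V_w(s)+\frac M2\|s\|^2$ is convex, and $v:=\nabla_sf(s,a)+Ms$ is a subgradient of $F$ at $s$. With $\widehat v:=\nabla_sf(s,\widehat a)+Ms$, convexity also gives
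$$F(s+u)\ge f(s+u,\widehat a)+\tfrac M2\|s+u\|^2\ge F(s)-\ell+\langle\widehat v,u\rangle .$$
Take $u$ of length $t>0$ in the direction of $\widehat v-v$, and apply Lemma 2. Writing $\Omega(s,t):=C_p\,t^{2-p}\Delta F(\mathbb B(s,3t))$, we obtain
$$\|\nabla_sf(s,\widehat a)-\nabla_sf(s,a)\|\le\frac{\ell+\Omega(s,t)}t .\tag{10}$$

Combining (8), (9) and (10) with Lemma 4 yields, for some constant $C'$,
$$\ell\le C'r\Big\{\ell+\frac{\ell+\Omega(s,t)}t+r\Big\}.$$
Suppose that $r\le1/(4C')$, and take $t=4C'r\le1$. Rearranging gives
$$\ell\le\tfrac12\,\Omega(s,4C'r)+2C'r^2 .\tag{11}$$

The right-hand side does not depend on $\widehat w$ or $\widehat a$. By Fubini's theorem,
$$\int_{\mathcal S}\Delta F(\mathbb B(s,3t))\,ds\le\mathrm{vol}(\mathbb B(0,3t))\;\Delta F([-3,4]^p)=O(t^p).$$
Hence the right-hand side of (11) has integral $O(r^2)$ over $\mathcal S$.

**Step 3: Summing over stages.** Suppose that every component of $W(\theta)$ is regular. Let $\pi$ be greedy for $\widehat w=W(\theta+e)$, where $\|e\|\le r$. Since $W$ is Lipschitz, $\|\widehat w_h-w_h^\star\|=O(r)$ for every $h$. Telescoping the Bellman equations gives
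$$\mathrm{Gap}_\theta(\pi)=\sum_{h=1}^H\mathbb E_\pi\big[V_{w_h^\star}(S_h)-f_{w_h^\star}(S_h,A_h)\big].$$
By (Smooth2), the density of $S_h$ is bounded uniformly over policies. Step 2 therefore gives $\omega_\theta(r)=O(r^2)$.

It follows that $W(\mathcal U_1)\subseteq\bigcup_h\{w\in\mathbb R^D:w_h\in Z\}$. Each set in this union has dimension at most $\dim Z+D-d$. Since $W$ is bi-Lipschitz, Lemma 3 completes the proof. ∎

## 5 Discussion

We have determined how much of the theory in [6] survives when stability is replaced by smoothness. The fast rates hold for almost every reward, but not for all rewards. The worst-case dimension of the exceptional set is given by formula (2), and no procedure improves on FQI by this measure.

Several questions remain. First, our statements concern rates, and the constants in the upper bounds depend on the reward. Second, Corollary 2 assumes coverage under every policy, whereas [6] assumes it only near the optimal one; it would be useful to know whether the formula persists under local coverage. Third, Theorem 2(b) assumes that the features embed the action space, and we do not know the sharp dimension without this assumption. Finally, nonparametric function classes would require a different measure of size for sets of rewards.

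## A Proof of Lemma 1

We first construct a cost for one pair $(\gamma,\alpha)$, and then combine the costs for all pairs.

### A.1 Construction for one pair

For an even integer $B$, set $\delta:=1/(3B)$ and $q:=\delta^{(p+1)/\alpha}$. Since $\gamma<\alpha<\alpha^\star$, we can take $B$ large enough that
$$q<\delta^{k-1},\qquad16B^{p+1}q\le1,\qquad\frac{\log B^{p+1}}{\log(1/q)}=\frac{\alpha\log B}{\log(3B)}\ge\gamma .\tag{12}$$

**Building blocks:** Let $\sigma$ be a nondecreasing $C^\infty$ function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $i=0,\dots,B-1$, define
$$\sigma_i(x):=\sigma(x/\delta-3i),\qquad\widetilde\sigma_i(x):=\sigma(x/\delta-3i-2),\qquad\chi_i:=\sigma_i-\widetilde\sigma_i .$$
The bump $\chi_i$ takes values in $[0,1]$, vanishes outside $(i/B,(i+1)/B)$, and equals one on $L_i:=[(3i+1)\delta,(3i+2)\delta]$. Identify each $l\in\{0,\dots,B^p-1\}$ with its base-$B$ digits $(l^1,\dots,l^p)$, and put
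$$\Lambda(a):=\sum_i\{\sigma_i(a)+\widetilde\sigma_i(a)\},\qquad\zeta(a):=\sum_i(-1)^i\chi_i(a),\qquad\eta(s):=\sum_l\frac l{B^p}\prod_{t=1}^p\chi_{l^t}(s_t).$$
These functions have the following properties.

- The staircase $\Lambda$ rises from $0$ to $2B$ across $[0,1]$, and equals $2i+1$ on $L_i$.
- We have $|\zeta|\le1$ and $|\zeta'|\le\Lambda'$. Since $B$ is even, $\int\zeta=0$.
- We have $0\le\eta\le1$, and $\eta=l/B^p$ on $L_{l^1}\times\dots\times L_{l^p}$.

**Iteration:** The only interval of generation $0$ is $[0,1]$. Each interval of generation $j$ contains $B$ intervals of generation $j+1$, namely the rescaled copies of $L_0,\dots,L_{B-1}$. Intervals of generation $j$ have length $\delta^j$. A cube of generation $j$ is a product of such intervals.

Let $\Lambda_j(a):=\sum_L\Lambda((a-\min L)/\delta^j)$, where the sum runs over the intervals of generation $j$. Define $\zeta_j$ in the same way, and define $\eta_j$ by summing over the $p$-dimensional cubes of generation $j$. Finally, set
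$$g(s,a):=\sum_{j\ge0}q^j\{\Lambda_j(a)+\eta_j(s)\zeta_j(a)\},\qquad c(s,a):=\int_0^ag(s,x)\,dx.\tag{13}$$

**Convexity and smoothness:** Each summand of $g$ is nondecreasing in $a$, because $|\eta_j\zeta_j'|\le\Lambda_j'$. Hence $c$ is convex in $a$.

Derivatives of order $t\ge1$ of $\Lambda_j$, $\zeta_j$ and $\eta_j$ are $O(\delta^{-jt})$, since the derivatives of the rescaled copies have disjoint supports. We also have $\Lambda_j=O(B^j)=O(\delta^{-j})$. Because $\int\zeta=0$, we have $|\int_0^a\zeta_j|\le\delta^j$. This last bound offsets one factor $\delta^{-j}$ when all derivatives fall on $s$.

It follows that the $j$-th summand of $c$ has $C^k$-norm $O(q^j\delta^{-j(k-1)})$ on bounded sets. By (12), the series converges in $C^k$.

### A.2 Verifying claims (a) and (b)

**The Cantor set:** A point $(s,a)$ that lies in a cube of every generation is described by a sequence $(l_j,i_j)_{j\ge0}$. The pair $(l_j,i_j)$ locates its cube of generation $j+1$ inside its cube of generation $j$. Counting the intervals to the left of $a$ gives
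$$\Lambda_j(a)=1+2\sum_{t\le j}i_tB^{j-t},\qquad\eta_j(s)\zeta_j(a)=(-1)^{i_j}l_jB^{-p}.$$
Substituting into (13) and exchanging the sums yields
$$g(s,a)=\sum_{j\ge0}q^j\,v(l_j,i_j),\qquad v(l,i):=1+\frac{2i}{1-qB}+(-1)^i\frac l{B^p}.$$

We call the numbers $v(l,i)$ *digits*. Since $qB\le1/2$, they lie in $[0,4B]$. There are $N:=B^{p+1}$ of them, and any two differ by at least $B^{-p}$. Let $\mathcal C$ be the set of all sums $\sum_jq^jv_j$ in which each $v_j$ is a digit. Let $\nu$ be the law of this sum when the digits are independent and uniform.

**Claim (a):** Suppose that two digit sequences first differ at index $j$. By (12), their sums differ by at least
$$B^{-p}q^j-8Bq^{j+1}\ge\tfrac12B^{-p}q^j .$$
Thus the coding by digit sequences is a homeomorphism onto $\mathcal C$. Moreover, an interval shorter than $\frac12B^{-p}q^j$ has measure at most $N^{-(j+1)}\le q^{\gamma(j+1)}$. This proves (a).

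**Claim (b):** List the digits in increasing order, and pair the $t$-th with the $(t+N/2)$-th for $t\le N/2$. Since $N\ge4$, a third digit lies strictly between the members of each pair. Let $\tau_j$ replace the $j$-th digit by its partner. This homeomorphism preserves $\nu$ and moves points by at most $4Bq^j$.

On a cube of generation $j+1$, the summands of (13) with index at most $j$ are constant. The oscillation of $g$ on such a cube is therefore at most
$$\sum_{t\ge j+1}q^t\big(2B^{t-j}+2\big)\le8Bq^{j+1}\le\tfrac12B^{-p}q^j .$$

Given $y\in\mathcal C$, form $y''$ by replacing its $j$-th digit with one strictly between that digit and its partner. Then $y''$ lies between $y$ and $\tau_jy$, at distance at least $B^{-p}q^j$ from each. It is also a value of $g$ on some cube of generation $j+1$.

On that cube, the integrand in (3) is at least $\frac12B^{-p}q^j$. The cube has volume $\delta^{(p+1)(j+1)}=q^{\alpha(j+1)}$. Hence
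$$\Gamma(y,\tau_jy)\ge\tfrac12B^{-p}q^\alpha\,q^{j(1+\alpha)},$$
which proves (b).

### A.3 Combining all pairs

Enumerate the rational pairs, and let $c_1,c_2,\dots$ be the corresponding costs. Let $\chi:\mathbb R^p\to[0,1]$ be a smooth function that equals one on $[0,1]^p$ and is supported in $[-1,2]^p$. Choose maps $U_i(s)=(s-s^{(i)})/r_i$ such that the cubes $U_i^{-1}([-1,2]^p)$ are disjoint subsets of $[0,1]^p$. Define
$$c(s,a):=\sum_{i\ge1}t_i\,\chi(U_is)\,c_i(U_is,a),$$
where $t_i>0$ is small enough that the $i$-th term has $C^k$-norm at most $2^{-i}$ on $\mathbb R^p\times[-1,2]$. On this set, $c$ is $C^k$, convex in $a$, bounded by one, and zero at $a=0$.

Let $\Gamma_i$ be the functional (3) for $c_i$. The integrand in (3) is nonnegative, so restricting it to states in $U_i^{-1}([0,1]^p)$ gives
$$\Gamma(t_iy,t_iy')\ge t_i\,r_i^p\,\Gamma_i(y,y').$$
Claims (a) and (b) therefore hold for the $i$-th pair, after dilating its set, measure and maps by $t_i$ and enlarging $C$. ∎

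## B Proof of auxiliary lemmas for Theorem 2

### B.1 Proof of Lemma 2

The function $G(u):=F(x+u)-F(x)-\langle v,u\rangle$ is convex and nonnegative, with $G(0)=0$. Let $\overline G(t)$ be its average over the sphere of radius $t$. Then $\overline G$ is convex and nondecreasing, with $\overline G(0)=0$.

For $\|u\|\le r$, Jensen's inequality bounds $G(u)$ by the average of $G$ over $\mathbb B(u,r)$. This average is at most $2^N$ times the average over $\mathbb B(0,2r)$. Hence $G(u)\le2^N\overline G(2r)$.

If $F$ is smooth, convexity and the divergence theorem give
$$\overline G(2r)\le2r\,\overline G{}'(2r)=\frac{2r\,\Delta F(\mathbb B(x,2r))}{|\mathbb S^{N-1}|\,(2r)^{N-1}} .$$
In general, $\overline G(2r)$ is the spherical average of $F$ minus $F(x)$. We can therefore apply the last bound to mollifications of $F$ and pass to the limit, after enlarging the ball to radius $3r$. ∎

### B.2 Proof of Lemma 3

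We use Federer's form of Sard's theorem [8, Theorem 3.4.3]. Let $0\le n_0<N$ and $j\ge1$ be integers. If a $C^j$ map on an open subset of $\mathbb R^N$ has rank at most $n_0$ on a set, then the image of that set is null for $\mathcal H^{n_0+(N-n_0)/j}$. We need the following consequence.

> $(\ast)$ Consider a $C^{k-1}$ map into $\mathbb R^d$, defined on a $C^{k-1}$ manifold of dimension at most $d+p$. The points where it has rank at most $d-1$ have an image of dimension at most $d-1+\frac{p+1}{k-1}$.

For manifolds of dimension below $d$, this is immediate.

The cube $\mathcal A$ is a finite union of relatively open faces, and $I(a)$ is constant on each. It suffices to fix the faces and index sets involved, and to work in a neighborhood of one point at which regularity fails. Countably many such neighborhoods cover all points of failure.

**Failure of (Reg1):** Fix a face with free coordinates $I$, and a nonempty set $K\supseteq I$. By (Smooth1), the linear map $w\mapsto\nabla_Kf_w(s,a)$ is onto $\mathbb R^K$. The equation $\nabla_Kf_w(s,a)=0$ therefore defines, locally, a $C^{k-1}$ manifold in the variables $(w,s,a_I)$. Its dimension is $d+p+|I|-|K|\le d+p$.

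At a point where (Reg1) fails, some nonzero $v\in\mathbb R^K$ is orthogonal to the range of the derivative of $\nabla_Kf_w$ in $(s,a_I)$. Differentiate the defining equation and take the inner product with $v$. Every tangent vector $(\dot w,\dot s,\dot a_I)$ then satisfies
$$\Big\langle\dot w,\ \sum_{i\in K}v_i\,\partial_{a_i}\phi(s,a)\Big\rangle=0 .$$
The second vector is nonzero by (Smooth1). Thus the projection onto $w$ has rank at most $d-1$ at this point, and $(\ast)$ applies.

**Failure of (Reg2) when (Reg1) holds:** Fix two faces with free coordinates $I$ and $I'$. Write $x=(s,a_I,a'_{I'})$ and $G(w,x):=f_w(s,a)-f_w(s,a')$. At a point of failure, we have $a\ne a'$, $G=0$ and $\nabla_xG=0$.

We claim that the Hessian $\nabla_x^2G$ at this point has a kernel of dimension at most $p$. Let $(\dot s,\dot a,\dot a')$ lie in the kernel. The rows indexed by $a_I$ say that the derivative of $\nabla_If_w$ at $(s,a)$ annihilates $(\dot s,\dot a)$. By (Reg1) with $K=I$, this confines $(\dot s,\dot a)$ to a subspace of dimension $p$.

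Suppose in addition that $(\dot s,\dot a)=0$. By symmetry of second derivatives, the rows indexed by $(s,a'_{I'})$ then say that $\dot a'$ is orthogonal to the range of the derivative of $\nabla_{I'}f_w$ at $(s,a')$. By (Reg1) at that point, $\dot a'=0$. This proves the claim.

Consequently, we can choose $|I|+|I'|$ components of $\nabla_xG$ whose derivatives in $x$ are linearly independent at the point. The function $G$ has zero derivative in $x$ there. Its derivative in $w$ is $\phi(s,a)-\phi(s,a')$, which is nonzero by (Smooth1). Setting $G$ and the chosen components to zero thus defines, locally, a $C^{k-1}$ manifold of dimension $d+p-1$.

This manifold contains all nearby points of failure on the two faces. At each of them, $\nabla_xG=0$, so tangent vectors satisfy $\langle\dot w,\phi(s,a)-\phi(s,a')\rangle=0$. The projection onto $w$ again has rank at most $d-1$, and $(\ast)$ applies. ∎

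### B.3 Proof of Lemma 4

Suppose that the claim fails. Then there are points $(s_n,a_n,a_n')$, with $a_n\ne a_n'$, such that
$$\mathsf D(s_n,a_n,a'_n)=o(\|a_n-a_n'\|).\tag{14}$$
Passing to a subsequence, we may assume that they converge to $(s,a,a')$, that $I(a_n)=I_1$ and $I(a_n')=I_2$ are constant, and that $(a_n-a_n')/\|a_n-a_n'\|$ converges to a unit vector $v$.

We have $I(a)\subseteq I_1$ and $I(a')\subseteq I_2$. Hence $\mathsf D(s,a,a')=0$, and (Reg2) forces $a=a'$.

Put $I:=I(a)\subseteq I_1\cap I_2$ and $K:=I_1\cup I_2$. By (14), we have $\nabla_Kf(s,a)=0$. Outside $K$, the coordinates of $a_n$ and $a_n'$ lie in $\{0,1\}$ and have a common limit, so they eventually agree. Thus $v$ is supported on $K$.

Relation (14) also shows that the values of $\nabla_sf$ and of $\nabla_If$ at $(s_n,a_n)$ and $(s_n,a_n')$ differ by $o(\|a_n-a_n'\|)$. Since $f$ is $C^2$, the derivatives of $\nabla_sf$ and $\nabla_If$ in the action direction $v$ vanish at $(s,a)$. By symmetry of second derivatives, $v$ is orthogonal to the range of the derivative of $\nabla_Kf$ in $(s,a_I)$. This contradicts (Reg1). ∎

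## C Proof of corollaries

### C.1 Proof of Corollary 1

Fix $\theta\notin\mathcal U_\beta$. Since $\omega_\theta(r)\le2\sqrt H\,r$ and $2\beta>1$, there is a constant $C$ such that $\omega_\theta(r)\le Cr^{2\beta}$ for all $r\ge0$.

Let $\lambda>0$ be a lower bound on the eigenvalues of the population covariances. Let $\mathcal G$ be the event that $\widehat\Sigma_h\succeq\frac\lambda2I$ for all $h<H$. Since $\mathbb E\|\widehat\Sigma_h-\mathbb E\widehat\Sigma_h\|_F^2\le1/n$, Markov's inequality gives $\mathbb P(\mathcal G^c)\le4H/(\lambda^2n)$.

On $\mathcal G$, condition (1) shows that $e_H=0$ and
$$e_h=\widehat\Sigma_h^{-1}\frac1n\sum_{i=1}^n\phi_{h,i}\big\{V_{\widehat w_{h+1}}(s'_{h,i})-\langle\phi_{h,i},b_h(\widehat w_{h+1})\rangle\big\}.$$
Condition on all state-action pairs and on the data from later stages. The terms in braces are then independent and centered, with variances at most $\|\widehat w_{h+1}\|^2$. The conditional mean of $\|e_h\|^2$ is therefore at most $2d\|\widehat w_{h+1}\|^2/(\lambda n)$.

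Since $b_h$ is Lipschitz with $b_h(0)=0$, we also have $\|\widehat w_h\|\le\|\theta_h\|+C''\|\widehat w_{h+1}\|+\|e_h\|$ for a constant $C''$. Backward induction on $h$ now gives $\mathbb E[\|\widehat w_h\|^2\mathbf 1_{\mathcal G}]=O(1)$ and $\mathbb E[\|e\|^2\mathbf 1_{\mathcal G}]=O(1/n)$.

Every policy has gap at most $2\sqrt H\|\theta\|$. By Jensen's inequality,
$$R_n\le C\big(\mathbb E[\|e\|^2\mathbf 1_{\mathcal G}]\big)^\beta+2\sqrt H\,\|\theta\|\,\mathbb P(\mathcal G^c)=O(n^{-\beta}).\tag{15}$$
The implied constant depends on the sampling distributions only through $\lambda$. ∎

### C.2 Proof of Corollary 2

Fix $\theta\notin\mathcal U_\beta$. Conditionally on the earlier epochs, the data from epoch $j$ form an off-line dataset with $n=2^j$. By (Cov), its population covariances are bounded below by $\lambda I$. Inequality (15) shows that the policy used in epoch $j+1$ has expected gap $O(2^{-j\beta})$, with a constant independent of $j$. Summing over epochs gives
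$$\mathrm{Regret}(T)=O\Big(\sum_{j\le\log_2T}2^{j(1-\beta)}\Big)=O\Big(\sum_{t\le T}t^{-\beta}\Big).\qquad∎$$
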